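\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\up}{\mathrm{U}}
\newcommand{\sd}{\mathsf{d}}

\title{Exact overestimation factors of the mixed and componentwise condition bounds for the linear least squares problem with equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed and componentwise condition numbers of the least squares problem with equality constraints (LSE) are commonly replaced by upper bounds that come from the triangle inequality. We ask how much these bounds can overestimate. Under the usual rank conditions, we determine for every sign pattern of the coefficient matrices the worst ratio of the bound to the condition number of a scalar linear function of the solution. The ratio is governed by a submatrix of the pattern, which we call its core. It is $1$ if the core is empty. It is $s+\frac12$ if the core is nonempty and has a sign-nonsingular augmented matrix, where $s$ is the number of unknowns on a longest alternating path of a certain kind. In all other cases it is infinite, and then the bounds for the whole solution also overestimate by unbounded factors. For a sparsity pattern, the ratio is finite exactly when the graph of the core is a forest. For a sign pattern, finiteness can be decided in polynomial time, but the value is NP-hard to compute. The classification includes the ordinary least squares problem.
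\end{abstract}

\section{Introduction}

Given $A\in\R^{m\times n}$, $C\in\R^{p\times n}$, $b\in\R^m$ and $d\in\R^p$, consider the problem
\begin{equation}\label{eq:lse}
\mbox{LSE}:\qquad \min_{x\in\R^n}\|Ax-b\|_2\quad\mbox{subject to}\quad Cx=d.
\end{equation}
We allow $p=0$, which gives the ordinary least squares problem. Put
\[
B=\begin{bmatrix}A\\ C\end{bmatrix},\qquad
f=\begin{bmatrix}b\\ d\end{bmatrix},\qquad
E=\begin{bmatrix}I_m&0\\0&0\end{bmatrix}\in\R^{(m+p)\times(m+p)}.
\]
The rows of $A$ are the \emph{observation rows} of $B$, and those of $C$ are its \emph{constraint rows}. We call $B$ \emph{regular} if $\operatorname{rank}C=p$ and $\operatorname{rank}B=n$. In that case the augmented system
\begin{equation}\label{eq:aug}
\begin{bmatrix}E&B\\ B^\top&0\end{bmatrix}
\begin{bmatrix}y\\ x\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix},
\qquad y=\begin{bmatrix}r\\ \lambda\end{bmatrix},
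\end{equation}
is nonsingular. It determines the solution $x$, the residual $r=b-Ax$ and the Lagrange multipliers $\lambda$; see \cite{CoxHigham,Elden}.

For sparse or badly scaled data it is natural to perturb each entry of $B$ and $f$ relative to its own size. To describe the effect on a linear function $\ell^\top x$, define $v\in\R^{m+p}$ and $w\in\R^n$ by the adjoint system
\begin{equation}\label{eq:adj}
Ev=Bw,\qquad B^\top v=\ell .
\end{equation}
Differentiating \eqref{eq:aug} and multiplying by $[v^\top\ {-w^\top}]$ gives
$\ell^\top \sd x=y^\top(\sd B)w-v^\top(\sd B)x+v^\top \sd f$.
Hence the absolute condition number of $\ell^\top x$ under such perturbations is
\begin{equation}\label{eq:kappa}
\kappa(\ell)=\sum_{i,j}|B_{ij}|\,|y_iw_j-v_ix_j|+|v|^\top|f|,
\end{equation}
where absolute values are taken entrywise. The triangle inequality bounds it by
\begin{equation}\label{eq:U}
U(\ell)=|y|^\top|B||w|+|v|^\top|B||x|+|v|^\top|f| .
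\end{equation}
If $\bL$ has rows $\ell_1^\top,\dots,\ell_k^\top$, the mixed and componentwise condition numbers of $\bL x$ and their upper bounds are
\begin{equation}\label{eq:four}
\kappa_\infty^{\rel}=\max_q\frac{\kappa(\ell_q)}{\|\bL x\|_\infty},\quad
\kappa_c=\max_q\frac{\kappa(\ell_q)}{|\ell_q^\top x|},\quad
\kappa_\infty^{\up}=\max_q\frac{U(\ell_q)}{\|\bL x\|_\infty},\quad
\kappa_c^{\up}=\max_q\frac{U(\ell_q)}{|\ell_q^\top x|}.
\end{equation}
We use these quantities only when their denominators are nonzero.

For $p=0$, formula \eqref{eq:U} reads
\[
U(\ell)=|\ell^\top A^\dagger|\,(|b|+|A||x|)+|\ell^\top(A^\top A)^{-1}|\,|A|^\top|r|.
\]
This is the first order form of the classical componentwise bound, for which see Arioli, Duff and de Rijk \cite{ADR}, Bj\"orck \cite{Bjorck} and Higham \cite[Chapter 20]{Higham}. The exact condition numbers for $p=0$ were found by Cucker, Diao and Wei \cite{CDW} and, for linear functions, by Baboulin and Gratton \cite{BG}. Diao \cite{Diao} treated linear functions of the LSE solution, and Wang, Li and Yang \cite{WLY} treated an indefinite version. The bounds in \eqref{eq:four} are written as in \cite{WLY}. In \cite{Diao}, each term of \eqref{eq:U} is split into an observation part and a constraint part, and the six parts are maximized over $q$ separately. Those bounds agree with \eqref{eq:four} for $k=1$, and in general they are larger by a factor between $1$ and $6$.

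The evidence that such bounds are accurate comes from examples. They are called sharp in \cite{Diao} because a sparse test problem attains them, and good agreement is reported in the experiments of \cite{Samar,WLY}. We are not aware of a general inequality in the reverse direction. The closest results concern symmetric linear systems, since $U(\ell)$ is the condition number obtained when the two copies of $B$ in \eqref{eq:aug} are perturbed independently. Higham and Higham \cite{HH} introduced structured componentwise condition numbers. Rump \cite{Rump} showed that for general symmetric systems these can be arbitrarily smaller than the unstructured ones. That result does not settle the matter for \eqref{eq:aug}, whose diagonal blocks and right-hand side are special. For normwise least squares bounds, attainability has been examined by Grcar \cite{Grcar}.

This paper asks which structures of $A$ and $C$ make $U(\ell)$ a reliable substitute for $\kappa(\ell)$, and with what constant. For a sign pattern $S\in\{0,\pm1\}^{(m+p)\times n}$, let $\cQ(S)$ be the set of real matrices with that pattern, and assume that it contains a regular matrix. The \emph{overestimation factor} of $S$ is
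\begin{equation}\label{eq:gamma}
\gamma(S)=\inf\{\gamma\ge1:\ U(\ell)\le\gamma\,\kappa(\ell)\mbox{ for all regular }B\in\cQ(S)\mbox{ and all }f,\ \ell\},
\end{equation}
with $\inf\emptyset=\infty$. Theorem~\ref{thm:main} determines $\gamma(S)$ for every such $S$. In particular,
\[
\gamma(S)\in\{1,\ \tfrac32,\ \tfrac52,\ \dots,\ n+\tfrac12,\ \infty\}.
\]
The test problem of \cite{Diao} has $\gamma(S)=1$, so equality there is forced by the pattern. Every dense pattern with $n\ge3$ and $p<n<m+p$ has $\gamma(S)=\infty$. There is even a family of $3\times2$ ordinary least squares problems with $\kappa_c<3$ and $\kappa_c^\up\to\infty$ for the whole solution. For an individual matrix, Theorem~\ref{thm:omega} bounds the overestimation in terms of the conditioning of certain $n\times n$ minors.

The proofs rest on the observation that the numbers $y_iB_{ij}w_j$ form a flow in the bipartite graph of $B$. The condition number controls the sources of this flow, while the upper bound counts the flow on every edge it passes through. The combinatorial classes that emerge have well-known relatives. Acyclic patterns and patterns with signed minors govern the accurate computation of singular values \cite{DG,Demmel}, and signed minors also occur in the qualitative theory of least squares problems and linear programs \cite{BS,IK,Shader}.

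Section~\ref{sec:main} develops the flow techniques, derives $\gamma(S)$ and discusses its computation. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} gives concluding remarks.

\section{Overestimation factors for LSE}\label{sec:main}

We first bound $U(\ell)$ in terms of $\kappa(\ell)$ for a fixed matrix. We then obtain matching upper and lower bounds for a sign pattern. Throughout, $e_j$ is the $j$th unit vector and $\bfe$ is the vector of ones.

\subsection{Flow techniques}

The \emph{graph} of $B$ has a vertex for each row and each column, and an edge $ij$ whenever $B_{ij}\ne0$. Consider any vectors $y$ and $w$ with
\begin{equation}\label{eq:null}
B^\top y=0,\qquad Cw=0.
\end{equation}
The vectors in \eqref{eq:aug} and \eqref{eq:adj} are of this kind. Put
\[
g_{ij}=y_iB_{ij}w_j,\qquad \delta_i=\sum_jg_{ij}=y_i(Bw)_i,\qquad
\tau=\frac12\sum_i|\delta_i|,\qquad \|g\|=\sum_{i,j}|g_{ij}|.
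\]
We let the edge $ij$ carry the amount $|g_{ij}|$, from row $i$ to column $j$ if $g_{ij}>0$ and in the opposite direction if $g_{ij}<0$. By \eqref{eq:null}, this flow is conserved at every column and every constraint row. The net outflow at an observation row $i$ is $\delta_i$. Since $\sum_i\delta_i=0$, the positive $\delta_i$ add up to $\tau$.

\begin{lemma}\label{lem:flow}
Let $B$ be regular, and let $x,y,v,w$ solve \eqref{eq:aug} and \eqref{eq:adj}. Then
\begin{equation}\label{eq:two}
4\tau\le\kappa(\ell),\qquad U(\ell)-\kappa(\ell)\le2(\|g\|-\tau).
\end{equation}
Consequently, if $\|g\|\le2c\tau$ for some $c\ge\frac12$, then $U(\ell)\le(c+\frac12)\kappa(\ell)$.
\end{lemma}

\begin{proof}
Put $h_{ij}=v_iB_{ij}x_j$. From \eqref{eq:adj} we have $\delta_i=E_{ii}y_iv_i$. Multiplying the $i$th equation of $f=Ey+Bx$ by $v_i$ therefore gives $v_if_i=\delta_i+\sum_jh_{ij}$, that is,
\[
2\delta_i=v_if_i+\sum_j(g_{ij}-h_{ij}).
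\]
Taking absolute values and summing over $i$ proves the first inequality.

Next,
\begin{equation}\label{eq:diff}
U(\ell)-\kappa(\ell)=\sum_{i,j}\bigl(|g_{ij}|+|h_{ij}|-|g_{ij}-h_{ij}|\bigr)
=2\sum_{g_{ij}h_{ij}>0}\min\{|g_{ij}|,|h_{ij}|\}.
\end{equation}
Let $X$ consist of the rows with $y_iv_i>0$ and the columns with $w_jx_j>0$. It contains every row with $\delta_i>0$ and no row with $\delta_i<0$. The net flow out of $X$ is thus $\tau$, so the edges with exactly one end in $X$ carry at least $\tau$ in total. On these edges $g_{ij}h_{ij}=B_{ij}^2(y_iv_i)(w_jx_j)\le0$, so they do not occur in the last sum of \eqref{eq:diff}. This proves the second inequality.

Finally, $\|g\|\le2c\tau$ implies $U(\ell)-\kappa(\ell)\le(c-\frac12)4\tau\le(c-\frac12)\kappa(\ell)$.
\end{proof}

To compare $\|g\|$ with $\tau$ we express the flow through its sources. A \emph{square subsystem} is a set $I$ of $n$ rows that contains all the constraint rows. Write $B_I$ for the corresponding submatrix and $\Delta_I=\det B_I$. Then $B$ is regular if and only if some $\Delta_I$ is nonzero. Put $\partial_{ij}=B_{ij}\,\partial/\partial B_{ij}$, so that $\partial_{ij}\Delta_I$ is the sum of those terms of the determinant expansion that contain $B_{ij}$. For regular $B$, let $\omega(B)$ be the least $\omega$ such that
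\[
\sum_{i,j}|\partial_{ij}\Delta_I|\le\omega\,|\Delta_I|\qquad\mbox{for every square subsystem }I,
\]
and put $\omega(B)=\infty$ if there is no such number. When finite, $\omega(B)$ is the largest componentwise relative condition number of a nonzero $\Delta_I$. Since $\sum_{i,j}\partial_{ij}\Delta_I=n\Delta_I$, we have $\omega(B)\ge n$.

We shall use the conformal decomposition of Rockafellar \cite{Rock}. It states that every vector $r$ in a subspace of $\R^m$ is a sum of nonzero vectors $r^q$ of that subspace, each of minimal support, such that $r_a^qr_a>0$ whenever $r_a^q\ne0$.

\begin{lemma}\label{lem:rep}
Let $B$ be regular with $\omega(B)<\infty$, and let \eqref{eq:null} hold. Then
\begin{equation}\label{eq:rep}
g=-\sum_a\delta_a\,\pi^a,
\end{equation}
where $a$ runs over the observation rows with $y_a\ne0$. Each $\pi^a$ is a convex combination of the matrices $(\partial_{ij}\Delta_I/\Delta_I)_{i,j}$, taken over square subsystems $I$ with $a\notin I$ and $\Delta_I\ne0$.
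\end{lemma}

\begin{proof}
Because $C$ has full row rank, a null vector of $B^\top$ is determined by its observation part. Apply the conformal decomposition in the space of these parts. This gives $y=\sum_qy^q$ with $B^\top y^q=0$, where the observation parts $r^q$ have minimal support and conform in sign to that of $y$.

Fix $q$ and a row $a_0$ in the support of $r^q$. By minimality, the other rows of this support together with the constraint rows are linearly independent, and row $a_0$ lies in their span. Extend them to a nonsingular square subsystem and add $a_0$. This gives a set $J$ of $n+1$ rows, of rank $n$, which contains the support of $y^q$. Let $z_i=\pm\det B_{J\setminus\{i\}}$ for $i\in J$, with alternating signs, and let $z_i=0$ otherwise. Then $z^\top B=0$ holds as a polynomial identity in the entries of $B$, and $y^q$ is a nonzero multiple of $z$.

Applying $\partial_{ij}$ to this identity and then multiplying by $w$ gives
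\[
z_iB_{ij}w_j=-\sum_{a\in J}(\partial_{ij}z_a)(Bw)_a .
\]
Only observation rows $a$ contribute, since $Cw=0$. For such a row, $J\setminus\{a\}$ is a square subsystem. As $\omega(B)<\infty$, we have $\partial_{ij}z_a=0$ whenever $z_a=0$. Hence
\[
y_i^qB_{ij}w_j=-\sum_{a:\ r_a^q\ne0}\delta_a\,\frac{y_a^q}{y_a}\,
\frac{\partial_{ij}\Delta_{J\setminus\{a\}}}{\Delta_{J\setminus\{a\}}}.
\]
Now sum over $q$. For each $a$, the weights $y_a^q/y_a$ are nonnegative and add up to one.
\end{proof}

\begin{theorem}\label{thm:omega}
If $B$ is regular and $\omega(B)<\infty$, then for all $b$, $d$ and $\ell$,
\[
\kappa(\ell)\le U(\ell)\le\bigl(\omega(B)+\tfrac12\bigr)\,\kappa(\ell).
\]
\end{theorem}

\begin{proof}
In \eqref{eq:rep} we have $\|\pi^a\|\le\omega(B)$, so $\|g\|\le2\omega(B)\tau$. Apply Lemma~\ref{lem:flow}.
\end{proof}

\begin{remark}
Suppose that $U(\ell)>(t+\frac12)\kappa(\ell)$ with $t>0$. Then $\omega(B)>t$, so $|\partial_{ij}\Delta_I|>t|\Delta_I|/n^2$ for some $I$, $i$ and $j$. The determinant $\Delta_I$ has a nonzero term and is affine in $B_{ij}$. It is therefore zero, or becomes zero after a relative change smaller than $n^2/t$ in that one entry. Thus a large overestimation requires a nearly singular square subsystem.
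\end{remark}

\subsection{Deriving the overestimation factor of a sign pattern}

A matching in the graph of $S$ is \emph{basic} if it covers all columns and all constraint rows. Basic matchings correspond to the nonzero terms of the determinants $\Delta_I$. So one exists exactly when $\cQ(S)$ contains a regular matrix, which we assume from now on.

The rows not covered by a basic matching $M$ are called \emph{free}; they are observation rows. Let $D_M$ be the digraph obtained by directing the edges of $M$ from column to row and all other edges from row to column.

\begin{definition}
The \emph{core} $S^\circ$ is the submatrix of $S$ formed by the rows and columns that lie on a directed walk in $D_M$ from a free row to a covered observation row. Its rows keep their status as observation or constraint rows.

An \emph{exchange path} is a path that is directed in $D_{M'}$, for some basic matching $M'$, and leads from a row left free by $M'$ to an observation row covered by $M'$. If the core is nonempty, $s(S)$ denotes the largest number of columns on an exchange path.
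\end{definition}

The core comes from the Dulmage--Mendelsohn decomposition \cite{DM}: it is where the overdetermined part of $B$ meets the underdetermined part of $C$. We prove the facts about it that we need. A superscript $\circ$ denotes restriction to the core.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[(a)] The core has a basic matching. Every basic matching of the core extends to one of $S$ by edges that have no end in the core.
\item[(b)] If $B$ is regular, has the same zero entries as $S$, and satisfies \eqref{eq:null}, then $g$ vanishes outside the core, and $B^\circ,y^\circ,w^\circ$ satisfy \eqref{eq:null}.
\item[(c)] There are $B,y,w$ as in {\rm(b)} for which $g$ is nonzero on every edge of the core.
\end{enumerate}
In particular, the core does not depend on $M$.
\end{lemma}

\begin{proof}
Let $R$ be the set of vertices reachable in $D_M$ from a free row. Let $R'$ be the set of vertices from which a covered observation row is reachable. Walks of length zero are allowed in both cases. The vertex set of the core is $R\cap R'$.

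An edge of $M$ is the only arc leaving its column and the only arc entering its row. So either both or neither of its ends lie in $R$, and likewise for $R'$. This proves (a). It also shows that, for every edge $ij$,
\begin{equation}\label{eq:closed}
\mbox{row }i\in R\ \Longrightarrow\ \mbox{column }j\in R,\qquad
\mbox{column }j\in R'\ \Longrightarrow\ \mbox{row }i\in R'.
\end{equation}

For (b), note that $M$ matches the rows outside $R$ with the columns outside $R$, and these columns have no entries in other rows. Since $B$ has full column rank, this square block is nonsingular. Hence $y$ vanishes outside $R$. Similarly, the columns outside $R'$ are matched with constraint rows that have no entries in other columns. Since $C$ has full row rank, this square block is nonsingular too. Hence $w$ vanishes outside $R'$.

By \eqref{eq:closed}, an edge from a row in $R$ to a column in $R'$ belongs to the core. So $g$ vanishes outside the core. For the same reason, the equations \eqref{eq:null} that belong to core columns and core constraint rows have nonzero terms only inside the core. This proves (b).

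For (c), let $I$ be the set of covered rows, ordered so that $M$ is the diagonal of $B_I$. Take $B_I=I_n-T$, where $T\ge0$ has the required off-diagonal nonzeros and spectral radius less than one. Give the value $-1$ to the nonzero entries of the free rows. Let $y$ be the null vector of $B^\top$ that equals $1$ on the free rows. Let $w=B_I^{-1}z$, where $z$ is the indicator vector of the covered observation rows. Since $B_I^{-1}=\sum_{q\ge0}T^q$, the vector $y$ is positive on the rows in $R$, and $w$ is positive on the columns in $R'$. This proves (c).

Parts (b) and (c) describe the edges of the core without reference to $M$, and the core has no isolated vertices.
\end{proof}

Call a pattern \emph{coherent} if, for each square subsystem $I$, all nonzero terms in the expansion of $\Delta_I$ have the same sign. A square pattern is \emph{sign-nonsingular} if every matrix with that pattern is nonsingular. Equivalently, its determinant has a nonzero term and all its nonzero terms have the same sign \cite{BS}. For $p=0$, coherence is the total sign-nonsingularity of $S^\top$ studied by Iwata and Kakimura \cite{IK}. The next lemma adapts their use of an augmented matrix to the constrained case.

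\begin{lemma}\label{lem:sns}
A pattern $S$ with a basic matching is coherent if and only if its augmented pattern
$\left[\begin{smallmatrix}E&S\\ S^\top&0\end{smallmatrix}\right]$ is sign-nonsingular.
\end{lemma}

\begin{proof}
For a diagonal matrix $D$ and matrices $B,B'$ of the size of $S$,
\[
\det\begin{bmatrix}D&B\\ B'^\top&0\end{bmatrix}
=(-1)^n\sum_{|I|=n}\Bigl(\prod_{i\notin I}D_{ii}\Bigr)\det B_I\,\det B'_I .
\]
For invertible $D$ this follows from the Schur complement and the Cauchy--Binet formula, and in general by continuity. If $D$ has the pattern of $E$, only square subsystems contribute. The nonzero terms on the left are therefore $(-1)^n$ times a positive factor times a term of $\det B_I$ times a term of $\det B_I'$. They all have the same sign exactly when $S$ is coherent.
\end{proof}

The following lemma is the main step towards the exact constant.

\begin{lemma}\label{lem:path}
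Let $S$ be coherent and have a basic matching. Let $B\in\cQ(S)$, and let \eqref{eq:null} hold. Then the flow $g$ has no directed cycle, and each of its directed paths from one observation row to another is an exchange path.
\end{lemma}

\begin{proof}
By coherence, every matrix in $\cQ(S)$ is regular and has $\omega=n$. Moreover, if $\Delta_I\ne0$, then $(\partial_{ij}\Delta_I/\Delta_I)_{i,j}$ is a convex combination of the incidence matrices of the perfect matchings of $B_I$. The weights are the terms of $\Delta_I$ divided by $\Delta_I$. So the matrix $\pi^a$ in Lemma~\ref{lem:rep} lies in the convex hull $P_a$ of the incidence matrices of the basic matchings that leave $a$ free. This polytope depends only on $S$, and its points have entries in $[0,1]$.

Let $Z$ be a directed cycle of $g$, or a directed path from an observation row $a$ to another observation row $a'$. Put $\chi_{ij}=1$ if $Z$ passes from row $i$ to column $j$, put $\chi_{ij}=-1$ if it passes from column $j$ to row $i$, and put $\chi_{ij}=0$ otherwise. For $t\ge0$ define $B(t)$ by
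\begin{equation}\label{eq:push}
B(t)_{ij}=B_{ij}+\frac{t\chi_{ij}}{y_iw_j}\qquad\mbox{on the edges of }Z,
\end{equation}
leaving the other entries unchanged. Since $\chi_{ij}$ is the sign of $g_{ij}$ on $Z$, we have $B(t)\in\cQ(S)$. All column sums of $\chi$ vanish, and so do all row sums except at the ends of a path. Thus $B(t),y,w$ satisfy \eqref{eq:null}, and their flow is $g+t\chi$. Lemma~\ref{lem:rep} gives
\[
g+t\chi=-\sum_i\delta_i(t)\,\pi^i(t),\qquad \pi^i(t)\in P_i .
\]

If $Z$ is a cycle, then $\delta(t)=\delta$. The right side stays bounded as $t\to\infty$, which is a contradiction.

If $Z$ is a path, then $\delta(t)=\delta+t(e_a-e_{a'})$. Divide by $t$ and let $t\to\infty$ along a sequence on which $\pi^a(t)$ and $\pi^{a'}(t)$ converge. We obtain $\chi=\pi'-\pi$ with $\pi\in P_a$ and $\pi'\in P_{a'}$. Hence $\pi_{ij}=1$ wherever $\chi_{ij}=-1$. Let $M'$ be any matching that has positive weight in a convex combination representing $\pi$. It leaves $a$ free and contains every edge of $Z$ that passes from a column to a row. Thus $Z$ is directed in $D_{M'}$.
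\end{proof}

For the lower bounds we attach one very small observation row, with a very large residual, to a square system.

\begin{lemma}\label{lem:light}
Let $F\in\R^{n\times n}$ be nonsingular, with its rows divided into observation and constraint rows. Let $E_F$ be the diagonal indicator matrix of its observation rows, and put
\[
v^j=F^{-\top}e_j,\qquad w^j=F^{-1}E_Fv^j .
\]
Form $B$ from $F$ by adding the observation row $\varepsilon e_1^\top$, where $\varepsilon\ne0$, and any number of zero observation rows. For every $x\in\R^n$ there is a right-hand side $f=f(\varepsilon)$ for which the solution is $x$ and, as $\varepsilon\to0$,
\begin{align}
\kappa(e_j)&\to\sum_{i,q}|F_{iq}|\,|v_i^1w_q^j-v_i^jx_q|+|v^j|^\top|E_Fv^1+Fx|+2|w_1^j|,\label{eq:limk}\\
U(e_j)&\to|v^1|^\top|F||w^j|+|v^j|^\top|F||x|+|v^j|^\top|E_Fv^1+Fx|+2|w_1^j|.\label{eq:limU}
\end{align}
In particular, if $x=w^1$ and $E_Fv^1\ne0$, then
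\begin{equation}\label{eq:limratio}
\frac{U(e_1)}{\kappa(e_1)}\to1+\frac{|v^1|^\top|F||w^1|}{2\|E_Fv^1\|_2^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ equal $v^1$ on the rows of $F$, $-1/\varepsilon$ on the added row $a$, and $0$ on the zero rows. Then $B^\top y=0$, and we take $f=Ey+Bx$.

The matrix $B$ is regular also for $\varepsilon=0$. So the solution of \eqref{eq:adj} with $\ell=e_j$ satisfies $w\to w^j$, and $v\to v^j$ on the rows of $F$. This accounts for all terms in \eqref{eq:limk} and \eqref{eq:limU} except the last. In row $a$ we have $v_a=\varepsilon w_1$, and hence
\[
y_aB_{a1}w_1\to-w_1^j,\qquad v_aB_{a1}x_1\to0,\qquad
v_af_a=\varepsilon w_1(\varepsilon x_1-1/\varepsilon)\to-w_1^j .
\]
This gives the last term.

If $x=w^1$, then $Fx=E_Fv^1$ and $w_1^1=\|E_Fv^1\|_2^2$. For $j=1$ the two limits are then $4\|E_Fv^1\|_2^2$ and $4\|E_Fv^1\|_2^2+2|v^1|^\top|F||w^1|$.
\end{proof}

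We can now determine the factor \eqref{eq:gamma}.

\begin{theorem}\label{thm:main}
Let $S$ be a sign pattern such that $\cQ(S)$ contains a regular matrix.
\begin{enumerate}
\item[(i)] If the core is empty, then $\gamma(S)=1$.
\item[(ii)] If the core is nonempty and its augmented pattern is sign-nonsingular, then
\[
\gamma(S)=s(S)+\tfrac12 .
\]
This value is approached with $\ell$ a coordinate vector. It is also the supremum of $\kappa_\infty^\up/\kappa_\infty^\rel$ for $\bL=I_n$.
\item[(iii)] In all other cases $\gamma(S)=\infty$. Moreover, for $\bL=I_n$, both $\kappa_\infty^\up/\kappa_\infty^\rel$ and $\kappa_c^\up/\kappa_c$ are unbounded as $B$ ranges over the regular matrices in $\cQ(S)$ and $f$ over the right-hand sides.
\end{enumerate}
In cases {\rm(i)} and {\rm(ii)}, $\kappa_\infty^\up\le\gamma(S)\kappa_\infty^\rel$ and $\kappa_c^\up\le\gamma(S)\kappa_c$ for every $\bL$.
\end{theorem}

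\begin{proof}
\emph{Upper bounds.} If the core is empty, then $g=0$ by Lemma~\ref{lem:core}, and \eqref{eq:diff} gives $U(\ell)=\kappa(\ell)$.

In case (ii) the core is coherent by Lemma~\ref{lem:sns}. By Lemma~\ref{lem:core}, we may apply Lemma~\ref{lem:path} to $B^\circ,y^\circ,w^\circ$. So $g$ has no directed cycle. It is therefore a sum of constant flows along its directed paths from rows with $\delta_i>0$ to rows with $\delta_i<0$, and the values of these flows add up to $\tau$. Each path is an exchange path of the core, and hence of $S$ by Lemma~\ref{lem:core}(a). It has at most $2s(S)$ edges. Thus $\|g\|\le2s(S)\tau$, and Lemma~\ref{lem:flow} gives $\gamma(S)\le s(S)+\frac12$. The last assertion of the theorem follows by applying these bounds to each row of $\bL$.

\smallskip
\emph{Two reductions.} The solution, $\kappa$ and $U$ depend continuously on $(B,f)$ on the open set where $B$ is regular. For lower bounds we may therefore use regular matrices in the closure of $\cQ(S)$, that is, we may set entries to zero. We may also change the signs of rows and columns of $B$. With the corresponding changes in $f$ and $\ell$, this leaves $|x|$, $\kappa$ and $U$ unchanged.

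\smallskip
\emph{The lower bound in} (ii). Take an exchange path with $s=s(S)$ columns, directed in $D_{M'}$. Number its columns $1,\dots,s$ in order, and give each covered row the number of its matched column. The path starts at a free row with an entry in column $1$, and it ends at row $s$, which is an observation row. Set to zero all entries that are neither on the path nor in $M'$. After sign changes along the path, we may take the covered rows to form
\[
F=\begin{bmatrix}F_1&0\\0&F_2\end{bmatrix},\qquad
F_1=\begin{bmatrix}1&-1&&\\&\ddots&\ddots&\\&&1&-1\\&&&\theta\end{bmatrix}\in\R^{s\times s},
\]
where $\theta>0$ and $F_2$ is diagonal and nonsingular. The first row of the path serves as the added row in Lemma~\ref{lem:light}.

Here $v^1=(1,\dots,1,\theta^{-1},0,\dots,0)^\top$, with $\theta^{-1}$ in position $s$. As $\theta\to0$, we have $w_q^1=\theta^{-2}+O(1)$ for $q\le s$, and $w^1_q=0$ for $q>s$. Therefore
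\[
\|E_Fv^1\|_2^2=\theta^{-2}+O(1),\qquad |v^1|^\top|F||w^1|=(2s-1)\theta^{-2}+O(1),
\]
and the right side of \eqref{eq:limratio} tends to $s+\frac12$.

Multiplying column $1$ of $B$ by $c>0$ divides $\kappa(e_1)$ and $U(e_1)$ by $c$. It does not change $\kappa(e_j)$ or $U(e_j)$ for $j\ne1$. For small $c$ and $\bL=I_n$ we thus have $\kappa_\infty^\up/\kappa_\infty^\rel=U(e_1)/\kappa(e_1)$. This completes (ii).

\smallskip
\emph{A singular subsystem in} (iii). The core is not coherent, so one of its square subsystems has two terms of opposite signs. Extend the matching of one term to a basic matching $M'$ of $S$. The two terms differ on disjoint alternating cycles. For at least one of these cycles, say $Z$, switching along it reverses the sign of the term.

Give each row covered by $M'$ the number of its matched column, and change signs so that the diagonal is positive. We look for a submatrix of covered rows of the form $\rho I_n-T$, where $\rho>0$ and $T$ has zero diagonal. The cycle $Z$ becomes a directed cycle in the digraph of $T$. The sign reversal says that the product of the entries of $T$ along $Z$ is positive. After a diagonal similarity with entries $\pm1$, all these entries are positive.

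The cycle lies in the core, which may be computed from $M'$ by Lemma~\ref{lem:core}. So a covered observation row is reachable from $Z$. Also, some free row has an entry in a column from which $Z$ is reachable. We number this column $1$.

Let $T_0$ have ones on the arcs of $Z$ and zeros elsewhere. It has the simple eigenvalue $1$, with the indicator vector $\bfe_Z$ as right and left eigenvector. Let $T_1$ have the full sign pattern prescribed for $T$, with algebraically independent nonzero entries. For small $\beta>0$, the matrix $T=T_0+\beta T_1$ has a simple real eigenvalue $\rho=1+O(\beta)$. Its right and left eigenvectors can be taken as $\xi=\bfe_Z+O(\beta)$ and $\eta=\bfe_Z+O(\beta)$.

For $j\notin Z$ we have $\rho\xi_j=\beta(T_1\xi)_j$. Suppose that the shortest path from $j$ to $Z$ in the digraph of $T_1$ has length $q$. Iterating this relation $q$ times gives
\[
\xi_j=(\beta/\rho)^q\bigl((T_1^q\bfe_Z)_j+O(\beta)\bigr).
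\]
The number $(T_1^q\bfe_Z)_j$ is the value of a nonzero integer polynomial at the nonzero entries of $T_1$, so it is not zero. Hence $\xi_1\ne0$ for small $\beta$. The same argument for the transpose shows that $\eta_i\ne0$ for every $i$ reachable from $Z$, and so for some covered observation row. Fix such a $\beta$, and normalize so that $\eta^\top\xi=1$.

\smallskip
\emph{Unboundedness in} (iii). Let $F=(\rho+\sigma)I_n-T$ with $\sigma\to0^+$. Since $\rho$ is simple, $F^{-1}=\sigma^{-1}\xi\eta^\top+O(1)$. With $\alpha=\eta^\top E_F\eta>0$, the vectors of Lemma~\ref{lem:light} satisfy
\[
v^j=\sigma^{-1}\xi_j\eta+O(1),\qquad w^j=\sigma^{-2}\alpha\xi_j\xi+O(\sigma^{-1}).
\]
Apply that lemma to the free row found above, with $x=w^1+\sigma^{-3/2}\bfe$. Then $E_Fv^1+Fx=2E_Fv^1+\sigma^{-3/2}F\bfe=O(\sigma^{-3/2})$. We estimate the limit \eqref{eq:limk} in two cases.
\begin{itemize}
\item If $\xi_j\ne0$, the terms of order $\sigma^{-3}$ in $v_i^1w_q^j-v_i^jx_q$ cancel. The limit is $O(\sigma^{-5/2})$, and $|x_j|$ is of exact order $\sigma^{-2}$.
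\item If $\xi_j=0$, then $v^j=O(1)$ and $w^j=O(\sigma^{-1})$. The limit is $O(\sigma^{-2})$, and $|x_j|$ is of exact order $\sigma^{-3/2}$.
\end{itemize}
On the other hand, $|\eta|^\top|F||\xi|\ge\rho|\eta|^\top|\xi|\ge\rho$. So for $j=1$ the limit \eqref{eq:limU} is at least $\alpha\rho\xi_1^2\sigma^{-3}-O(\sigma^{-2})$, while $\|x\|_\infty=O(\sigma^{-2})$.

Take $\varepsilon$ sufficiently small for each $\sigma$. For $\bL=I_n$ we obtain
\[
\kappa_\infty^\rel\le\kappa_c=O(\sigma^{-1/2}),\qquad
\kappa_c^\up\ge\kappa_\infty^\up\ge c\,\sigma^{-1},
\]
with $c>0$ independent of $\sigma$. Both ratios are therefore unbounded, and so $\gamma(S)=\infty$.
\end{proof}

When only the positions of the nonzero entries are prescribed, the answer is simpler.

\begin{corollary}\label{cor:forest}
Consider a sparsity pattern that admits a regular matrix and has a nonempty core. If the graph of the core contains a cycle, then $\gamma(S)=\infty$ for some choice $S$ of the signs. If this graph is a forest whose longest path has $\nu$ vertices, then $\gamma(S)=\nu/2$ for every choice of the signs.
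\end{corollary}

\begin{proof}
Take $B,y,w$ from Lemma~\ref{lem:core}(c) and restrict them to the core. Let $Z$ be a cycle of the core, or a path in it between two observation rows, and choose a direction along $Z$. For large $t$, the matrix \eqref{eq:push} has the same zero entries as $B^\circ$, though possibly other signs. It satisfies \eqref{eq:null}, and $Z$ is directed in its flow.

If $Z$ is a cycle, Lemma~\ref{lem:path} shows that the new sign pattern of the core is not coherent. Theorem~\ref{thm:main}(iii) applies.

If the core is a forest, each of its square subsystems has at most one perfect matching. So every choice of signs is coherent. By Lemma~\ref{lem:path}, every path of the core between two observation rows is then an exchange path. Conversely, every exchange path lies in the core, since the core does not depend on the matching. Columns and constraint rows of the core have degree at least two in it, so a longest path has observation rows at both ends. Hence $\nu=2s(S)+1$.
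\end{proof}

\subsection{Computing the overestimation factor}

The core is found from one maximum matching computation and two graph searches, so Corollary~\ref{cor:forest} is easy to apply. For sign patterns we use three known results.
\begin{itemize}
\item Sign-nonsingularity of a square pattern can be decided in polynomial time \cite{RST}; see also \cite{McCuaig}.
\item The biadjacency matrix of a planar bipartite graph with a perfect matching has a sign-nonsingular signing, which can be found in polynomial time \cite{Kasteleyn}.
\item It is NP-complete to decide whether a connected cubic planar bipartite graph has a Hamiltonian cycle \cite{ANS}.
\end{itemize}

\begin{corollary}\label{cor:complexity}
For sign patterns that admit a regular matrix, it can be decided in polynomial time whether $\gamma(S)<\infty$. Computing $\gamma(S)$ is NP-hard under Turing reductions, even for patterns with $m=2$ and $\gamma(S)<\infty$.
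\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:main} and \cite{RST}.

For the second, take a connected cubic planar bipartite graph on $2n$ vertices and one of its edges. Since the graph is regular and bipartite, this edge lies in a perfect matching. Let $Q$ be a sign-nonsingular signing of the biadjacency matrix, ordered so that the matching is the diagonal and the chosen edge is the entry $(1,1)$. The digraph of $Q$ is connected and has equal in- and out-degrees, so it is strongly connected.

Define $S$ by taking rows $2,\dots,n$ of $Q$ as constraint rows, and row $1$ of $Q$ and a new row $e_1^\top$ as observation rows. By strong connectivity, the core is all of $S$. There are two square subsystems. One is $Q$, and the terms of the other correspond to the terms of $\det Q$ that contain the entry $(1,1)$. So $S$ is coherent, and $\gamma(S)=s(S)+\frac12$.

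An exchange path with $n$ columns is the same as a path through all vertices that joins the two observation rows. Such a path exists exactly when the given graph has a Hamiltonian cycle through the chosen edge. Testing whether $\gamma(S)=n+\frac12$ for each of the three edges at one vertex therefore decides Hamiltonicity.
\end{proof}

\section{Examples}\label{sec:ex}

All values in this section are obtained in closed form.

\begin{example}\label{ex:small}
Let $p=0$, $t\ge1$ and $N=2t+1$, and take
\[
A=\begin{bmatrix}t+1&-t\\-t&t+1\\1&1\end{bmatrix},\quad
b=\begin{bmatrix}2\\2\\1\end{bmatrix},\qquad\mbox{so that}\qquad
x=\begin{bmatrix}1\\1\end{bmatrix},\quad
r=\begin{bmatrix}1\\1\\-1\end{bmatrix}.
\]
For $\ell=e_1$, the solution of \eqref{eq:adj} is
\[
w=\tfrac16(1,1)^\top+\tfrac1{2N^2}(1,-1)^\top,\qquad
v=\tfrac16(1,1,2)^\top+\tfrac1{2N}(1,-1,0)^\top .
\]
In \eqref{eq:kappa}, the first two rows of $A$ contribute $1-N^{-2}$, the third row contributes $1$, and $b$ contributes $1$. The three terms of \eqref{eq:U} are $(N+1)/3$, $(N+2)/3$ and $1$. The case $\ell=e_2$ is symmetric. So for $\bL=I_2$,
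\[
\kappa_\infty^\rel=\kappa_c=3-\frac1{(2t+1)^2},\qquad
\kappa_\infty^\up=\kappa_c^\up=\frac{4t+8}{3}.
\]
For $\ell=(1,1)^\top$ one finds $\kappa(\ell)=4$ and $U(\ell)/\kappa(\ell)=1+N/3$, while $\omega(A)=N+1/N$. Thus the linear growth in $\omega$ in Theorem~\ref{thm:omega} occurs already for $3\times2$ matrices.
\end{example}

\begin{example}\label{ex:diao}
In the test problem of \cite[Section 3]{Diao}, every row of $A\in\R^{9\times4}$ and $C\in\R^{2\times4}$ has at most one nonzero entry. The constraints fix $x_1$ and $x_2$, and columns $3$ and $4$ each meet a single row. No walk leads from a free row to a covered observation row, so the core is empty. Hence $U(\ell)=\kappa(\ell)$ for all values of the nonzero entries, all right-hand sides and all $\ell$. The differences reported there for $k>1$ come only from maximizing the six terms separately.
\end{example}

\begin{example}
Table~\ref{tab} lists some further patterns. The diagonal and bidiagonal matrices have no zeros in the positions that their shape allows, and ``full'' means without zero entries. The first three lines follow from Corollary~\ref{cor:forest}. In the third line $\omega(B)=n$, so the constant $\frac12$ in Theorem~\ref{thm:omega} cannot be reduced. The fourth line is a coherent pattern whose core has cycles.

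In the last two lines the core is the whole pattern. It is not coherent, for the following reason. Among three pairs of nonzero numbers, two have products of the same sign, and these two pairs form a $2\times2$ determinant with terms of opposite signs. In the fifth line we apply this to three columns of $C$. In the sixth we apply it to three rows and two columns of any square subsystem. In both cases the $2\times2$ determinant extends to two terms of opposite signs in some $\Delta_I$.
\end{example}

\begin{table}[ht]
\centering
\caption{Overestimation factors of some patterns.}\label{tab}
\begin{tabular}{llc}
\toprule
Pattern & Signs & $\gamma(S)$\\
\midrule
$A$ a full column, $m\ge2$, $p=0$ & any & $3/2$\\
$A$ diagonal of order $n\ge2$, $C$ one full row & any & $5/2$\\
$A$ lower bidiagonal of size $(n+1)\times n$, $p=0$ & any & $n+1/2$\\
$A$ and $C$ full, $n=2$, $m\ge2$, $p=1$ & rows of $A$: $(+,-)$; $C$: $(+,+)$ & $5/2$\\
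$A$ diagonal of order $n\ge3$, $C$ two full rows & any & $\infty$\\
$A$ and $C$ full, $n\ge3$, $p<n<m+p$ & any & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
A large overestimation is easy to miss in experiments. Fix a regular $B$ and a vector $\ell$. The right-hand sides $Bx+Ey$ and $Bx-Ey$ have the same solution $x$, and at least one of them satisfies $U(\ell)\le2\kappa(\ell)$. To see this, let $\mu_\pm$ be the sum of $\min\{|g_{ij}|,|h_{ij}|\}$ over the edges with $\pm g_{ij}h_{ij}>0$. Then $U(\ell)-\kappa(\ell)=2\mu_+$ by \eqref{eq:diff}, and $\kappa(\ell)\ge2\mu_-$. Reversing the sign of $y$ interchanges $\mu_+$ and $\mu_-$, so $\mu_+\le\mu_-$ for one of the two choices.
\end{remark}

\section{Concluding Remarks}\label{sec:con}

Under the rank conditions for LSE, we have determined for each sign pattern how much the usual componentwise bound can overestimate the condition number of a scalar linear function of the solution. The factor is either at most $n+\frac12$ or infinite, and the augmented pattern of the core decides between the two. The same criterion decides whether the mixed and componentwise bounds for the whole solution are reliable up to a constant.

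For the whole solution we obtained the best constant in the mixed case. In the componentwise case we showed that the same constant is valid, but we do not claim that it is the best one. All the results compare first order quantities. They do not say for how large a perturbation the first order term dominates the actual error.

\end{document}
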